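# A sharp inequality between the second Dirichlet eigenvalue and the torsional rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in every dimension $d\ge2$, the supremum of $\lambda_2(\Omega)T(\Omega)/|\Omega|$ over open sets of finite measure. For $d=2,3,4$ it is attained by balls and only by balls. For $d\ge5$ it equals $1$ and is not attained, so that Pólya's inequality $\lambda_1T\le|\Omega|$ remains true with $\lambda_2$ in place of $\lambda_1$. It follows that, for $d=2,3,4$, the ball maximizes $\lambda_2T^q$ at fixed measure exactly when $q\ge1$.

## 1. Introduction

Many spectral optimization problems take the form
$$\min\big\{\Phi\big(\lambda_k(\Omega),T(\Omega)\big)\ :\ \Omega\subset\mathbb R^d,\ |\Omega|\le1\big\}.$$
Here $\lambda_1(\Omega)\le\lambda_2(\Omega)\le\cdots$ are the eigenvalues of the Dirichlet Laplacian. The torsional rigidity is $T(\Omega)=\int_\Omega w_\Omega$, where the torsion function $w_\Omega\in H^1_0(\Omega)$ solves $-\Delta w_\Omega=1$. When the cost decreases under set inclusion, the theory of [8] gives optimal domains in any bounded box. The study of costs without this monotonicity was proposed by van den Berg, Buttazzo and Velichkov [3]. Two lines of their paper are relevant here.

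*The Pólya functional.* For $k\ge1$ put
$$F_k(\Omega)=\frac{\lambda_k(\Omega)T(\Omega)}{|\Omega|}.$$
Pólya's inequality [13] states that $F_1\le1$. It was observed in [3] that the ball is stationary for $F_1$ but does not maximize it. Van den Berg, Ferone, Nitsch and Trombetti [5] then proved that the supremum is $1$. It is approached by finely perforated sets, and no maximizer exists. For convex sets see [10], [16].

The question of when the ball maximizes $\lambda_1T^q$ at fixed measure was raised in [2] and studied in [6]. Bucur, Lamboley, Nahon and Prunier [7] showed that it does for large $q$. This is the reverse Kohler-Jobin inequality. Their Theorem 1.3 gives the same conclusion for $\lambda_2T^q$, with a threshold that is not explicit.

*The second eigenvalue.* Costs which increase with both $\lambda_2$ and $T$ were treated in [3] through the Kohler-Jobin inequality [11], and the optimal set is a pair of equal balls. In the opposite direction, Pólya's inequality and the Ashbaugh–Benguria theorem [1] give $F_2\le\lambda_2(B)/\lambda_1(B)$, where $B$ is a ball. This bound is about $2.539$ in the plane and exceeds $1$ in every dimension.

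In this paper we find the best upper bound for $F_2$ among all open sets of finite measure. The answer depends on the dimension. For $d\le4$, Pólya's inequality becomes an isoperimetric inequality when $\lambda_1$ is replaced by $\lambda_2$: the ball is optimal, and no perforation can compete with it. For $d\ge5$ the replacement costs nothing, and $\lambda_2T<|\Omega|$.

The proof combines Pólya's use of $w_\Omega$ as a trial function with the centred vector-valued trial functions of Weinberger [15] and Ashbaugh and Benguria [1]. As in [5], the level sets of $w_\Omega$ are controlled by Talenti's inequality [14]. There are two further ingredients. One is a trial function that depends both on the distance to the centre and on the value of $w_\Omega$. The other is a formula which reduces the problem to integrals along the torsion functions of concentric balls. The numerical input consists of the values of Bessel and elementary functions at a few listed points.

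## 2. Statement of the problem

Throughout, $d\ge2$, $n=d/2$, and $\Omega\subset\mathbb R^d$ is a non-empty open set of finite measure. We write $\omega_d$ for the measure of the unit ball. Uniqueness is understood up to translations and sets of capacity $0$.

**Remark 2.1.** We shall use the following known facts.

i) Each $F_k$ is invariant under dilations. If $j_{n,1}$ is the first positive zero of $J_n$, then for a ball
$$F_2(B)=\beta_d:=\frac{j_{n,1}^2}{d(d+2)},\qquad \beta_2\approx1.835,\quad\beta_3\approx1.346,\quad\beta_4\approx1.099,\quad\beta_5\approx0.949 .$$

ii) (Saint-Venant.) If $|\Omega|=\omega_dR^d$, then $T(\Omega)/|\Omega|\le R^2/(d(d+2))$, with equality only for balls.

iii) ([5], Theorems 1.1 and 1.2.) There are open sets $\Omega_i$ of measure $1$ with $F_1(\Omega_i)\to1$, and every such sequence satisfies $T(\Omega_i)\to0$.

**Theorem 2.2.** *If $d\in\{2,3,4\}$, then*
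$$\lambda_2(\Omega)T(\Omega)\le\frac{j_{d/2,1}^2}{d(d+2)}\,|\Omega|, \tag{2.1}$$
*with equality if and only if $\Omega$ is a ball. If $d\ge5$, then*
$$\lambda_2(\Omega)T(\Omega)<|\Omega|, \tag{2.2}$$
*and the constant $1$ cannot be lowered. Hence $\sup F_2=\max\{1,\beta_d\}$ for every $d\ge2$.*

The constant in (2.2) is sharp by Remark 2.1 iii), since $F_2\ge F_1$. We postpone the proofs of (2.2) and (2.1) to Sections 4 and 5, and first record a consequence.

**Corollary 2.3.** *Let $d\in\{2,3,4\}$ and let $B$ be a ball of measure $1$.*

(i) *If $q\ge1$, then $B$ is the unique maximizer of $\lambda_2T^q$ among open sets of measure $1$. If $q<1$, the supremum is infinite.*

(ii) *Suppose that $\Phi$ is non-increasing in its first variable, and that $b\mapsto\Phi(\beta_d/b,b)$ is strictly decreasing on $(0,T(B)]$. Then $B$ is the unique minimizer of $\Phi(\lambda_2(\Omega),T(\Omega))$ under the constraint $|\Omega|\le1$.*

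*Proof.* For (i), write $\lambda_2T^q=F_2\,T^{q-1}$. If $q\ge1$ use (2.1) and Remark 2.1 ii). If $q<1$ use Remark 2.1 iii). For (ii), the bounds $\lambda_2\le\beta_d/T$ and $T\le T(B)$ give
$$\Phi(\lambda_2,T)\ge\Phi(\beta_d/T,T)\ge\Phi(\lambda_2(B),T(B)),$$
and the last inequality is strict unless $\Omega=B$. ∎

For instance, (ii) applies to the non-monotone cost $l/\lambda_2+1/T$ whenever $0<l\le\beta_d/T(B)^2$.

## 3. Trial functions and the level sets of the torsion function

From now on we dilate $\Omega$ so that $T(\Omega)/|\Omega|=1/(d(d+2))$, which is the value for the unit ball. Put $v=2d\,w_\Omega$ and $|\Omega|=\omega_dR^d$. Then $v$ is bounded and positive in $\Omega$, and
$$-\Delta v=2d,\qquad\int_\Omega v=\frac{|\Omega|}{n+1}. \tag{3.1}$$
By Remark 2.1 ii) we have $R\ge1$, with equality only if $\Omega$ is a ball. We must prove that $\lambda_2(\Omega)\le j_{n,1}^2$ for $d\le4$, and that $\lambda_2(\Omega)<d(d+2)$ for $d\ge5$. Points of $\mathbb R^d$ are denoted by $y$, and $r=|y|$.

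**Lemma 3.1.** *Let $M:[0,\infty)^2\to[0,1]$ be Lipschitz. Suppose that, for large $r$, the function $M(r,t)$ is independent of $r$ and bounded below by a positive constant. If $d=2$, suppose also that $M(0,\cdot)=0$. Then the origin can be chosen so that, with $M=M(|y|,v(y))$,*
$$\lambda_2(\Omega)\int_\Omega v^2M^2\le\int_\Omega\Big(v^2|\nabla M|^2+(d-1)\frac{v^2M^2}{r^2}+2d\,vM^2\Big).$$

*Proof.* Let $u_1\ge0$ be a first eigenfunction. The vector field
$$z\mapsto\int_\Omega u_1(y)\,v(y)\,M(|y-z|,v(y))\,\frac{y-z}{|y-z|}\,dy$$
is continuous and points inwards on large spheres, by dominated convergence. By Brouwer's theorem it has a zero, which we take as the origin.

The functions $h_i=My_i/r$ are bounded, belong to $H^1_{\rm loc}$, and satisfy $\nabla h_i\in L^2(\Omega)$. Thus $vh_i$ and $vh_i^2$ lie in $H_0^1(\Omega)$, and $vh_i$ is orthogonal to $u_1$. Testing (3.1) with $vh_i^2$ gives
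$$\lambda_2(\Omega)\int_\Omega v^2h_i^2\le\int_\Omega|\nabla(vh_i)|^2=\int_\Omega\big(v^2|\nabla h_i|^2+2d\,vh_i^2\big).$$
It remains to sum over $i$. ∎

**Lemma 3.2.** *Let $C\in\mathbb R$. Let $f(r,t)$ be locally Lipschitz in $t$, with $f(r,0)=0$, and suppose that*
$$k(r,t)=C+\frac1{2d}\,\partial_tf(r,t)$$
*is non-increasing in $r$. Suppose that $k$ is bounded for bounded $t$, apart from a term $ct/r^2$ which is allowed if $d\ge3$. For $0\le\tau\le x$ put*
$$K(x,\tau)=\int_0^\tau\Big(1-\frac tx\Big)^{n-1}k\big(\sqrt{x-t},t\big)\,dt .$$
*Then there is a measurable function $\tau(x)\in[0,x]$ such that*
$$\int_\Omega f(|y|,v)\,dy\le d^2\omega_d\int_0^{R^2}x^{n-1}\Big(K(x,\tau(x))-\frac C{n+1}\Big)dx. \tag{3.2}$$
*For the unit ball centred at the origin, equality holds with $\tau(x)=x$.*

*Proof.* For $0\le t<\|v\|_\infty$ define $\rho(t)$ by $|\{v>t\}|=\omega_d\rho(t)^d$. By (3.1), the flux of $-\nabla v$ through $\{v=t\}$ is $2d\,|\{v>t\}|$ for almost every $t$. The Cauchy–Schwarz and isoperimetric inequalities then give Talenti's estimate $(\rho^2)'\le-1$ almost everywhere; see [14] and [5, Section 2]. Since $\rho$ is monotone, $X(t)=\rho(t)^2+t$ is non-increasing, with $X(0)=R^2$. Hence, for $0<x<R^2$, the set $\{t:t<x<X(t)\}$ is an interval with endpoints $0$ and some $\tau(x)\le x$.

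As $k$ is non-increasing in $r$, its integral over $\{v>t\}$ is at most its integral over the centred ball of radius $\rho(t)$. Therefore
$$\int_\Omega\big(f(|y|,v)+2dCv\big)dy=2d\int dt\int_{\{v>t\}}k(|y|,t)\,dy\le d^2\omega_d\int dt\int_t^{X(t)}(x-t)^{n-1}k\big(\sqrt{x-t},t\big)\,dx .$$
Exchange the order of integration, and subtract
$$2dC\int_\Omega v=d^2\omega_d\int_0^{R^2}x^{n-1}\frac{C}{n+1}\,dx,$$
which follows from (3.1). This gives (3.2). For the centred unit ball we have $X\equiv1$, and every step is an equality. ∎

Note that $K(x,\tau)$ integrates $k$ along the paraboloid $t=x-r^2$. This is the graph of $v$ for the ball of radius $\sqrt x$.

## 4. The inequality in dimension five and higher

We apply Lemma 3.1 with $M\equiv1$. It gives
$$\big(\lambda_2(\Omega)-d(d+2)\big)\int_\Omega v^2\le\int_\Omega f(|y|,v),\qquad f(r,t)=\frac{(d-1)t^2}{r^2}+2dt-d(d+2)t^2 .$$
Here $k=C+1-2(n+1)t+(d-1)t/(dr^2)$, which is non-increasing in $r$. By Lemma 3.2, to prove (2.2) it suffices to find $C$ such that
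$$\int_0^{R^2}x^{n-1}\big(C-(n+1)K(x,\tau(x))\big)\,dx>0. \tag{4.1}$$
With $\sigma=\tau/x$ and $\xi=(n+1)x$, the substitution $t=x\theta$ gives
$$(n+1)K=\xi\int_0^\sigma(1-\theta)^{n-1}\Big(C+1+\frac{d-1}d\,\frac\theta{1-\theta}\Big)d\theta-2\xi^2\int_0^\sigma\theta(1-\theta)^{n-1}d\theta. \tag{4.2}$$

*Proof of (2.2) for $d\ge6$.* Take $C=1$, and put $c=(d+1)/(2d)$. Then $(n+1)K=2\xi U-2\xi^2V$, where
$$U(\sigma)=\int_0^\sigma(1-\theta)^{n-2}(1-c\theta)\,d\theta,\qquad V(\sigma)=\int_0^\sigma\theta(1-\theta)^{n-1}d\theta .$$
The maximum over $\xi$ is $U^2/(2V)$. So it is enough to show that $D=2V-U^2$ is positive on $(0,1]$.

The derivative $D'$ has the sign of $N=\sigma(1-\sigma)/(1-c\sigma)-U$, and $N'$ has the sign of $\Theta-1$, where
$$\Theta=\frac{1-2\sigma+c\sigma^2}{(1-\sigma)^{n-2}(1-c\sigma)^3}.$$
The numerator has exactly one zero in $(0,1)$. To the left of it,
$$(1-\sigma)(\log\Theta)'=n-4-\frac{2(1-c)\sigma}{1-2\sigma+c\sigma^2}+\frac{3c(1-\sigma)}{1-c\sigma},$$
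which is decreasing, and is positive at $\sigma=0$. Since $\Theta(0)=1$, the function $N'$ is first positive and then negative. The same holds for $N$, because $N(0)=0$ and $N(1)<0$. Thus $D$ first increases from $0$ and then decreases. Finally,
$$n^2D(1)=\frac{2d}{d+2}-\Big(1+\frac{d-1}{d(d-2)}\Big)^2\ge\frac32-\Big(\frac{29}{24}\Big)^2>0 .\qquad∎$$

For $d=5$ the integrand of (4.1) with $C=1$ can be negative, and we let $C$ depend on $R$.

*Proof of (2.2) for $d=5$.* Put $p=\sqrt{1-\sigma}$. By (4.2),
$$G_C(x,p):=C-\tfrac72K=a(p)x^2-b_C(p)x+C,$$
where
$$a(p)=\tfrac75(2-7p^5+5p^7),\qquad b_C(p)=\tfrac75\big(C+\tfrac15\big)(1-p^5)+\tfrac{28}{15}(1-p^3).$$
The function $a$ is decreasing on $[0,1]$, and $a=\frac75(1-p)^2P$ with
$$P=2+4p+6p^2+8p^3+10p^4+5p^5 .$$

*Small $x$.* We have
$$G_C(x,p)-G_C(x,0)=7xp^3\Big(xp^4-\tfrac15\big(7x-C-\tfrac15\big)p^2+\tfrac4{15}\Big),$$
which is non-negative if $7x-C-\frac15\le\sqrt{80x/3}$. This condition holds for $C=1$, $x\le0.85$, and for $C=\frac54$, $x\le0.9$. From $G_C(x,0)=\frac{14}5x^2-\frac75(C+\frac{23}{15})x+C$ we find
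$$\int_0^{0.85}x^{3/2}G_1(x,0)\,dx>-0.008,\qquad\int_0^{0.9}x^{3/2}G_{5/4}(x,0)\,dx>0, \tag{4.3}$$
and also $G_1(0.85,0)>0.008$ and $G_{5/4}(0.9,0)>0$.

*Large $x$.* We claim that, for all $p\in[0,1]$,
$$G_1(x,p)\ge\frac1{200x}\quad(x\ge0.85),\qquad G_{5/4}(x,p)\ge0\quad\big(0.9\le x\le\tfrac94\big). \tag{4.4}$$
Observe that $x\,\partial_xG_C=G_C+ax^2-C$, and that $G_C$ is convex in $x$. Since $a(\frac34)>0.85^{-2}$, the function $G_1$ increases on $x\ge0.85$ when $p\le\frac34$. Since $a(0.7)>\frac54\cdot0.9^{-2}$, the function $G_{5/4}$ increases on $x\ge0.9$ when $p\le0.7$. In these two cases (4.4) follows from the bounds for small $x$.

Next let $C=1$ and $\frac34\le p<1$. We have
$$b_1=\tfrac{14}{75}(1-p)\big(19(1+p+p^2)+9(p^3+p^4)\big)\le14(1-p),\qquad 1-\frac{b_1^2}{4a}=\frac{(1-p)Q}{1125P},$$
where
$$Q=567p^7+1701p^6+4662p^5+3825p^4-110p^3-1662p^2-831p-277 .$$
The coefficients of $Q-45P$ change sign once, and this polynomial is positive at $p=\frac34$. Hence $Q\ge45P$ on $[\frac34,1]$. It follows that
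$$G_1\ge\frac{1-p}{25}\qquad\text{and}\qquad G_1\ge\Big(1-\frac{b_1x}2\Big)^2.$$
If $1-p\ge1/(8x)$, the first bound gives (4.4). Otherwise the second gives $G_1\ge1/64$. The case $p=1$ is trivial.

Finally let $C=\frac54$ and $p\ge0.7$. The discriminant condition $b_{5/4}^2\le5a$ reads
$$90000P-7\big(167(1+p+p^2)+87(p^3+p^4)\big)^2\ge0 .$$
The coefficients of this polynomial change sign twice. It is negative at $0$ and at infinity, and positive at $p=0.7$ and $p=\frac{15}{16}$. By Descartes' rule it is positive between the last two points. For $p\ge\frac{15}{16}$ and $x\le\frac94$ we have $\frac75x(1-p^5)\le7x(1-p)<1$, so that
$$G_{5/4}=G_1+\tfrac14\big(1-\tfrac75x(1-p^5)\big)\ge0 .$$
This proves (4.4).

If $1\le R^2\le\frac94$, then (4.3) and (4.4) give (4.1) with $C=\frac54$. If $R^2>\frac94$, we take $C=1$. The integral in (4.1) then exceeds
$$-0.008+\frac1{300}\Big(\frac{27}8-0.85^{3/2}\Big)>0.\qquad∎$$

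## 5. The inequality in dimensions two, three and four

In this section $d\in\{2,3,4\}$, and
$$\lambda=j_{n,1}^2,\qquad C=\frac75,\qquad\Lambda(r)=\lambda-\frac{d-1}{r^2},\qquad W(r)=1-r^2 .$$

### 5.1. The second eigenfunction of the ball

Let $\psi$ be a positive multiple of $r^{1-n}J_n(\sqrt\lambda\,r)$. Then $\Delta\psi+\Lambda\psi=0$, and the functions $\psi y_i/r$ are second eigenfunctions of the unit ball. Put $g=\psi/W$. By the product formula for $J_n$,
$$g(r)=\text{const}\cdot r\prod_{i\ge2}\big(1-\lambda r^2/j_{n,i}^2\big).$$
Hence both $g/r$ and $L=rg'/g$ are decreasing on $[0,1]$. With $z=\sqrt\lambda\,r$,
$$L=\frac{zJ_{n-1}(z)}{J_n(z)}-(d-1)+\frac{2z^2}{\lambda-z^2}.$$
The first table below shows that $L$ has a zero $a\in(0,1)$. So $g$ increases on $[0,a]$ and decreases on $[a,1]$. On $[0,a]$ the derivative $g'=(g/r)L$ is decreasing. We normalize $g(a)=1$.

Put $s=1-a^2$, and define
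$$\gamma(t)=g(\sqrt{1-t})\quad(0\le t\le s),\qquad\gamma(t)=1\quad(t\ge s),\qquad\varphi(t)=t\gamma(t).$$
The function $\gamma$ increases from $\gamma_0=g(1)$ to $1$. Therefore $\varphi$ is of class $C^1$ and $\varphi'\ge\gamma\ge\gamma_0$. On $[0,s]$ we have $\varphi(t)=\psi(\sqrt{1-t})$, and the equation for $\psi$ becomes
$$(1-t)\varphi''=n(\varphi'-\mu),\qquad\mu=\gamma m,\qquad m(t)=\frac t{2d}\Big(\lambda-\frac{d-1}{1-t}\Big). \tag{5.1}$$
We also put $\Lambda_a=\Lambda(a)$ and $t_0=2d/\Lambda_a=s/m(s)$.

**Lemma 5.1.** *The function $m$ is increasing on $[0,s]$, and the following bounds hold.*

| $d$ | $s\in$ | $\gamma_0>$ | $m(s)\in$ | $ds/(1-s)<$ | $t_0<$ | $m(t_0)<$ |
|---|---|---|---|---|---|---|
| 2 | $(0.427,\,0.467)$ | $0.876$ | $(1.38,\,1.50)$ | $1.76$ | $0.313$ | $1.04$ |
| 3 | $(0.524,\,0.555)$ | $0.782$ | $(1.39,\,1.46)$ | $3.75$ | $0.383$ | $1.09$ |
| 4 | $(0.611,\,0.636)$ | $0.686$ | $(1.42,\,1.442)$ | $6.99$ | $0.442$ | $1.17$ |

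*On $[0,s]$ the function $\varphi'$ first increases and then decreases, and $\varphi'^2\le C$.*

*Proof.* We evaluate the Bessel functions at three points $z_i=\sqrt\lambda\,r_i$, and put $t_3=1-r_3^2$. The entries below are rounded to the last digit shown.

| $d$ | $\lambda$ | $z_1,\ z_2,\ z_3$ | $L(r_1)$ | $L(r_2)$ | $g(1)/g(r_1)$ | $\varphi'(t_3)/\mu(t_3)$ | $\mu(t_3)/g(r_1)$ |
|---|---|---|---|---|---|---|---|
| 2 | $14.6820$ | $2.8,\ 2.9,\ 3.1$ | $0.0272$ | $-0.0509$ | $0.8777$ | $0.931$ | $1.126$ |
| 3 | $20.1907$ | $3.0,\ 3.1,\ 3.4$ | $0.0167$ | $-0.0562$ | $0.7825$ | $0.933$ | $1.170$ |
| 4 | $26.3746$ | $3.1,\ 3.2,\ 3.75$ | $0.0651$ | $-0.0011$ | $0.6883$ | $0.977$ | $1.175$ |

Thus $r_1<a<r_2$, which gives the bounds for $s$. Since $L$ is decreasing, $g(a)\le g(r_1)(r_2/r_1)^{L(r_1)}$, which gives the bounds for $\gamma_0$. The function $m$ increases as long as $\lambda(1-t)^2>d-1$, and this holds up to the upper bound for $s$. The remaining columns follow from the formulas for $m$ and $t_0$.

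On $(0,s)$ we have $\mu'>0$. By (5.1), $(\varphi'-\mu)'=-\mu'<0$ at every zero of $\varphi'-\mu$. Also $\varphi'(0)>0=\mu(0)$ and $\varphi'(t_3)<\mu(t_3)$. So $\varphi''$ changes sign exactly once, at some $t_*<t_3$, and
$$\max\varphi'=\mu(t_*)\le\mu(t_3)<1.18<\sqrt C.\qquad∎$$

### 5.2. The trial function

We apply Lemma 3.1 with
$$M(r,t)=\min\{g(r\wedge a),\gamma(t)\}.$$
For the unit ball this gives $vM=\psi$. In the rest of this section $g$ stands for $g(r\wedge a)$, so that $g=1$ and $g'=0$ for $r\ge a$.

Almost everywhere, $|\nabla M|^2\le g'^2\,\mathbf 1_{\{g<\gamma\}}+\gamma'(v)^2|\nabla v|^2$. Put $\Gamma(t)=\int_0^t\theta^2\gamma'(\theta)^2d\theta$. Testing (3.1) with $\Gamma(v)$ gives
$$\int_\Omega v^2\gamma'(v)^2|\nabla v|^2=2d\int_\Omega\Gamma(v).$$
Hence $(\lambda_2(\Omega)-\lambda)\int_\Omega v^2M^2\le\int_\Omega f_1(|y|,v)$, where
$$f_1(r,t)=t^2g'^2\,\mathbf 1_{\{g<\gamma\}}+M^2\big(2dt-\Lambda(r)t^2\big)+2d\,\Gamma(t).$$

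For $r\ge a$ we have $M=\gamma$. Since $t\gamma^2+\Gamma=\int_0^t\varphi'^2$, this gives $f_1=2d\int_0^t\varphi'^2-\Lambda(r)\varphi^2$. For $r<a$,
$$f_1(r,t)-f_1(a,t)=t^2\Big(g'^2\mathbf 1_{\{g<\gamma\}}+M^2\big(\Lambda_a-\Lambda(r)\big)\Big)+(\gamma^2-M^2)(\Lambda_at^2-2dt).$$
Now $M\le g$ and $0\le\gamma^2-M^2\le1-g^2$. So in both cases $f_1\le f$, where
$$f(r,t)=2d\int_0^t\varphi'^2-\Lambda(r\vee a)\varphi^2+t^2E(r)+(1-g^2)(\Lambda_at^2-2dt)_+,$$
$$E(r)=g'^2+(d-1)\frac{g^2}{r^2}\Big(1-\frac{r^2}{a^2}\Big)_+ .$$
The function $k$ of Lemma 3.2 is
$$k(r,t)=C+\varphi'^2-\frac{\Lambda(r\vee a)}d\,\varphi\varphi'+\frac{tE(r)}d+(1-g^2)\Big(\frac{\Lambda_at}d-1\Big)\mathbf 1_{\{t>t_0\}}. \tag{5.2}$$
It is non-increasing in $r$, because $E$, $1-g^2$ and $-\Lambda$ are. For $t\ge s$ it reduces to
$$k=C+g^2+\frac tdA(r),\qquad A=g'^2-\Lambda g^2, \tag{5.3}$$
and $A$ is also non-increasing.

For the centred unit ball all the estimates above are equalities, since $f=f_1$ when $r\ge a$ or $t\ge s$. As $\psi y_i/r$ has eigenvalue $\lambda$, we get $\int_B f(|y|,W)=0$. By Lemma 3.2 this means that
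$$\int_0^1x^{n-1}\Big(K(x,x)-\frac C{n+1}\Big)dx=0. \tag{5.4}$$

**Proposition 5.2.** *For $0\le\tau\le x$ we have*

(i) *$K(x,\tau)\le K(x,x)$ if $x\le1$;*

(ii) *$K(x,\tau)<C/(n+1)$ if $x>1$.*

*Proof of (2.1).* By Lemma 3.2, Proposition 5.2 (i) and (5.4),
$$(\lambda_2(\Omega)-\lambda)\int_\Omega v^2M^2\le d^2\omega_d\int_1^{R^2}x^{n-1}\Big(K(x,\tau(x))-\frac C{n+1}\Big)dx .$$
By Proposition 5.2 (ii), the right-hand side is negative if $R>1$. If $R=1$, then $\Omega$ is a unit ball and $\lambda_2(\Omega)=\lambda$. ∎

### 5.3. Proof of Proposition 5.2

We begin with the paraboloid $x=1$. For $0\le r\le1$ put
$$\kappa(r)=k(r,W(r)),\qquad S(r)=d\int_0^r\kappa(\varrho)\varrho^{d-1}d\varrho .$$
For $r<a$ the equation for $\psi=Wg$ gives
$$\operatorname{div}(W^2g\nabla g)=W^2A+2d\,Wg^2. \tag{5.5}$$
Together with (5.3), this yields $2d\kappa=\Delta(Wg^2-CW)$ for $r<a$. For $r\ge a$ and $t=W(r)$ we have $\kappa=C+\varphi'^2-2\mu\varphi'$, and (5.1) gives
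$$\big((1-t)^n(C-\varphi'^2)\big)'=-n(1-t)^{n-1}\kappa .$$
Therefore
$$S(r)=\begin{cases}r^d(C-g^2)+r^{d-1}Wgg',& r\le a,\\[2pt] r^d\big(C-\varphi'(W(r))^2\big),& r\ge a.\end{cases}$$
By Lemma 5.1 we have $S\ge0$. Consequently
$$nK(1,\tau)=S(1)-S(\sqrt{1-\tau})\le nK(1,1)=C-\gamma_0^2. \tag{5.6}$$

*Proof of (i).* We claim that
$$k(r,t)\ge\frac t{W(r)}\,\mathbf 1_{\{t>t_0\}}\,\kappa(r)\qquad\text{for }0\le t\le W(r). \tag{5.7}$$
For $t\le t_0$, the monotonicity of $k$ in $r$ and Lemma 5.1 give
$$k(r,t)\ge k(\sqrt{1-t},t)=C+\varphi'^2-2\mu\varphi'\ge C-m(t_0)^2\ge0 .$$

For $t>t_0$ it suffices to show that $k(r,t)/t$ is non-increasing on $(t_0,W(r)]$. On $t\ge s$ this is clear from (5.3). For $t_0<t<s$ put $\nu=\Lambda(r\vee a)\varphi/(2d)$. Then $\gamma\le\nu\le\mu$, because $t>t_0$ and $r\vee a\le\sqrt{1-t}$. Using $t\varphi'\ge\varphi$, we get from (5.1) and (5.2)
$$t\,\partial_tk-k\le\frac{dt}{1-t}(\varphi'-\mu)(\varphi'-\nu)-(C-1+\varphi'^2).$$
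The first term on the right is positive only in two cases.

- If $\varphi'<\nu$, then Lemma 5.1 bounds it by
$$\frac{ds}{1-s}(m(s)-1)^2\gamma^2\le C\gamma^2\le C-1+\varphi'^2 .$$
- If $\varphi'>\mu$, then it is at most $7(\varphi'-0.686)^2$. The convex function $7(p-0.686)^2-p^2-\frac25$ is negative at $p=0.686$ and at $p=\sqrt C$. So the term is again at most $C-1+\varphi'^2$.

This proves (5.7).

For $x\le1$, the weight $\varpi(r)=\frac{x-r^2}{1-r^2}\mathbf 1_{\{x-r^2>t_0\}}$ is non-negative and non-increasing. With $r_0=\sqrt{x-\tau}$, (5.7) gives
$$n\,x^{n-1}\big(K(x,x)-K(x,\tau)\big)=d\int_0^{r_0}k(r,x-r^2)\,r^{d-1}dr\ge\int_0^{r_0}\varpi\,dS .$$
The last integral is non-negative, by an integration by parts and $S\ge0$. ∎

*Proof of (ii).* Put $u=1/x\in(0,1)$, and
$$k_\infty(t)=C+\varphi'^2-\frac\lambda d\varphi\varphi',\qquad H=\max_{0\le\tau\le s}\int_0^\tau k_\infty,\qquad H_+=\int_0^s(k_\infty)_+ .$$

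*Step 1: the range $\tau\le s$.* Here $\sqrt{x-t}>a$, so
$$K(x,\tau)=\int_0^\tau\Big((1-ut)^{n-1}k_\infty+\frac{d-1}d\,\varphi\varphi'\,u(1-ut)^{n-2}\Big)dt .$$
The function $u(1-ut)^{n-2}$ is convex in $u\in[0,1]$. The function $(1-ut)^{n-1}$ is affine in $u$ if $d=2$ or $d=4$. If $d=3$, it lies above its chord by at most
$$\frac{(1-\sqrt{1-t})^2}{4(1+\sqrt{1-t})}<0.02\qquad(t\le s).$$
Hence
$$K(x,\tau)\le uK(1,\tau)+(1-u)H+\varepsilon, \tag{5.8}$$
where $\varepsilon=0.02H_+$ if $d=3$, and $\varepsilon=0$ otherwise.

*Step 2: the range $\tau>s$.* We show that
$$K(x,\tau)-K(x,s)\le uS(a)/n. \tag{5.9}$$
With $b=\sqrt{a^2+x-1}$ and $r_0=\sqrt{x-\tau}$,
$$n\,x^{n-1}\big(K(x,\tau)-K(x,s)\big)=d\int_{r_0}^bk(r,x-r^2)\,r^{d-1}dr. \tag{5.10}$$
For $a\le r\le b$, (5.3) gives $k\le C+1-2m(s)\le-\frac4{15}$. This proves (5.9) if $r_0\ge a$.

For $r<a$ we have $k(r,x-r^2)=\kappa(r)+(x-1)A(r)/d$. Integrating (5.5) and using $g'(a)=0$ gives $\int_0^aW^2A\,r^{d-1}dr<0$. Both $A$ and $W^2$ are non-increasing, so Chebyshev's integral inequality gives $\int_0^aA\,r^{d-1}dr<0$. By the monotonicity of $A$, also $\int_{r_0}^aA\,r^{d-1}dr\le0$.

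Thus for $r_0<a$ the right-hand side of (5.10) is at most $S(a)-\frac4{15}(b^d-a^d)$. Now $S(a)=\frac25a^d$, $b^d-a^d\ge a^{d-2}(x-1)$ and $a^2<\frac23$. So this quantity is at most $(2-x)S(a)\le uS(a)$, and (5.9) follows.

Since $nK(1,s)+S(a)=nK(1,1)$, the estimates (5.6), (5.8) and (5.9) give, for all $\tau\in[0,x]$,
$$K(x,\tau)\le\max\Big\{\frac{C-\gamma_0^2}n,\ H\Big\}+\varepsilon. \tag{5.11}$$

*Step 3: the bound for $H$.* From $\gamma_0\le\varphi'\le C/\gamma_0$ we get $C+\varphi'^2\le(\gamma_0+C/\gamma_0)\varphi'$. Integrating in the variable $\varphi$,
$$H\le H_+\le\frac d{2\lambda}\Big(\gamma_0+\frac C{\gamma_0}\Big)^2 .$$
This is less than $0.42$ for $d=2$, and less than $0.5$ for $d=3$.

For $d=4$ we write $k_\infty=(\sqrt C-\varphi')^2+(2\sqrt C-\lambda\varphi/4)\varphi'$, so that
$$\int_0^\tau k_\infty\le\frac{8C}\lambda+\int_0^\tau(\sqrt C-\varphi')^2dt .$$
Since $\mu\le(\lambda-3)\varphi/8\le3t\varphi'$, equation (5.1) gives $\varphi''/\varphi'\ge(2-6t)/(1-t)$. Hence
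$$\varphi'(t)\ge0.686\,e^{6t}(1-t)^4 .$$
The right-hand side is concave on $[0,\frac13]$. So $\varphi'$ lies above the piecewise linear function with values $0.686$, $0.899$, $1$ at $t=0,\frac16,\frac13$. This gives
$$\int_0^{1/3}(\sqrt C-\varphi')^2dt<0.0354,\qquad\varphi(\tfrac13)>0.29 .$$
By Lemma 5.1 and $\varphi'(s)=1$, we have $1\le\varphi'\le\sqrt C$ on $[\frac13,s]$. On this interval $k_\infty\le(C+1-\lambda\varphi/4)\varphi'$, which is negative for $t\ge0.41$. Therefore
$$H\le\frac{8C}\lambda+0.0354+0.077(\sqrt C-1)^2<0.464 .$$

*Step 4: conclusion.* For $d=2,3,4$ respectively, Lemma 5.1 bounds $(C-\gamma_0^2)/n$ by $0.64$, $0.53$, $0.465$. By Step 3, the right-hand side of (5.11) is then at most $0.64$, $0.54$, $0.465$. The corresponding values of $C/(n+1)$ are $0.7$, $0.56$ and $7/15>0.466$. ∎

This completes the proof of Theorem 2.2.

## 6. Higher eigenvalues

For $k\ge3$ we do not know the supremum of $F_k$. In high dimensions, however, Pólya's inequality holds for exponentially many eigenvalues, up to an exponentially small error.

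**Proposition 6.1.** *There is an absolute constant $c$ such that, for all $d\ge2$, all $k\le(3/2)^d$ and all $\Omega$,*
$$\frac1{F_k(\Omega)}\ge1-c\,d^4k\,(\sqrt3/e)^d .$$
*In particular $\sup F_k\to1$ as $d\to\infty$, uniformly for $k\le(3/2)^d$.*

*Proof.* We keep the normalization of Section 3, and put $\lambda=d(d+2)$ and $z=\lambda_k(\Omega)$. Then $F_k=z/\lambda$, and we may assume that $z>\lambda$.

Let $p(\theta)=|\{(n+1)v>\theta\}|/|\Omega|$ and $\alpha=n/((n+1)R^2)<1$. Then $\int_0^\infty p=1$, and Talenti's estimate gives $p(\theta)\le e^{-\alpha\theta}$. Under these two constraints, $\int2\theta p\,d\theta$ is smallest when $p$ is a truncation of $e^{-\alpha\theta}$. Hence
$$\int_0^\infty2\theta p\,d\theta\ge\sum_{i\ge0}\frac{2\alpha^i}{(i+1)(i+2)}\ge\frac1{1-\alpha/3}.$$
By (3.1) it follows that $\|\nabla v\|_2^2/\|v\|_2^2\le\lambda-d^2/(3R^2)$. Thus $\delta=z-\|\nabla v\|_2^2/\|v\|_2^2$ is at least $z-\lambda$, and at least $d^2/(3R^2)$.

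We now use Kröger's averaging method [12]. For $\xi\in\mathbb R^d$, expanding $ve^{i\xi\cdot y}$ in orthonormal eigenfunctions $u_j$ gives
$$(\delta-|\xi|^2)\|v\|_2^2\le z\sum_{j<k}\big|\langle ve^{i\xi\cdot y},u_j\rangle\big|^2 .$$
Integrate over $|\xi|^2<\delta$, and use Plancherel's theorem and $\|v\|_2^2\ge\omega_dR^d/(n+1)^2$. We obtain
$$\frac{\omega_d^2}{(n+1)^3}\Big(\frac{d^2}3\Big)^n(z-\lambda)\le(2\pi)^dkz\|v\|_\infty^2 .$$
The bounds $\|w_\Omega\|_\infty\le(4+3d\log2)/\lambda_1$ from [4] and $\lambda_k\le(1+4/d)k^{2/d}\lambda_1$ from [9] show that $\|v\|_\infty$ is at most an absolute constant. By Stirling's formula, $\omega_d^2d^d(2\pi)^{-d}\ge c'e^d/d$ with an absolute $c'>0$. This gives the stated inequality. The last assertion follows from $3\sqrt3<2e$ and Remark 2.1 iii). ∎

Together with Theorem 2.2, this suggests the following.

**Conjecture 6.2.** There is $c>1$ such that, for all large $d$ and all $k\le c^d$, we have $\lambda_k(\Omega)T(\Omega)<|\Omega|$ for every $\Omega$.
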